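\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{nota}[thm]{Notation}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\ket}[1]{|#1\rangle}

\begin{document}
\begin{abstract}
We study how fast the error probability decays with the decoding delay when a stream of bits is sent over a finite dimensional quantum channel with noiseless quantum feedback. We assume that the confusability graph is not complete, or else that a noiseless forward link of vanishing rate is available. For every channel we give a single-letter description of the optimal exponent at rates above the sandwiched R\'enyi information of order $1/2$: its graph crosses the line of slope $(1-\alpha)/\alpha$ at the information of order $\alpha$. For classical-quantum and irreducibly covariant channels we describe the whole curve. Finally, for every channel we find the rate at which the exponent becomes infinite. It is a single-letter infimum over the positive elements of the quantum confusability multigraph.
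\end{abstract}
\title[Reliability with feedback and the multigraph]{Reliability of quantum channels with feedback and the confusability multigraph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{\textbf{Introduction}}
The confusability graph $S_\Phi$ of a quantum channel $\Phi$ governs zero-error communication as long as the receiver stays silent (\cite{DSW13}). Hossain and Bhattacharya \cite{HB26} refine it to a confusability multigraph $\tilde S_\Phi$, which remembers the outputs responsible for the confusion and is equivalent to the Kraus space of $\Phi$. They propose it as a framework for zero-error communication, and they observe that its construction makes sense for completely positive maps which do not preserve the trace.

Classically, the multigraph matters as soon as the receiver can answer. Shannon \cite{Sha56} showed that the zero-error capacity with feedback is either zero or the logarithm of a fractional packing number. This number is the endpoint of a curve. Suppose that bits arrive at rate $R$ and each must be decoded within a delay $d$, and let $\sE(R)$ be the best exponent, in $d$, of the error probability. Sahai \cite{Sah08} determined $\sE$ for symmetric classical channels with feedback and a noiseless forward link of vanishing rate. The function $\sE$ vanishes at the ordinary capacity and is infinite below Shannon's value.

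Our objective is the corresponding theory for quantum channels with quantum feedback. The feedback capacity with vanishing error is the entanglement-assisted capacity (\cite{Bow04}), and a strong converse holds above it (\cite{CMW16}). At the other end, Duan, Severini and Winter \cite{DSW16} showed that the zero-error feedback capacity depends only on the Kraus space and vanishes exactly when $S_\Phi$ is complete. They gave an upper bound and left the value open. For the related no-signalling model see \cite{DW16} and \cite{LL26}. We know of no earlier determination of the exponent $\sE$ for quantum channels.

We work under Sahai's assumption of a noiseless link of vanishing rate, which can be dropped when $S_\Phi$ is not complete. Let $I_\alpha(\Phi)$ be the sandwiched R\'enyi information of the channel. We prove in theorem \ref{main} that for \emph{every} channel and every $\alpha\in[\frac12,1)$,
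\begin{equation}\label{crossing}
\sE(R)\geq\frac{1-\alpha}{\alpha}R\quad\text{if } R<I_\alpha(\Phi),\qquad
\sE(R)\leq\frac{1-\alpha}{\alpha}R\quad\text{if } R>I_\alpha(\Phi).
\end{equation}
This determines $\sE$, apart from its values at jumps, at all rates above $I_{1/2}(\Phi)$. For classical-quantum channels and irreducibly covariant channels, \eqref{crossing} holds for all $\alpha\in(0,1)$, provided that the two arguments of the sandwiched divergence are exchanged below order $\frac12$.

The answer is not the one suggested by block coding. There the exponent of a classical-quantum channel at high rates is given by the Petz divergence (\cite{Dal13}, \cite{LY25}, \cite{Ren25}), whose version for general channels is not even additive (\cite{CB26}). The quantity $I_\alpha$ is additive for $\alpha\in[\frac12,1)$ (\cite{LX26}), and it can be strictly smaller than the Petz quantity (remark \ref{pure}).

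For general channels \eqref{crossing} fails at small orders (remark \ref{damping}), and the end of the curve is governed by the multigraph. We show that $\sE(R)$ is finite above the rate
\begin{equation}\label{Rformula}
\sR(\tilde S_\Phi)=\inf_{0\leq s\leq 1}\ \inf_{J\in\tilde S_\Phi,\ J\geq0,\ J\neq0}\ \frac{1}{1+s}\log\frac{N_s(J)}{N_{-1}(J)},
\end{equation}
and that below this rate errors can be avoided altogether. Here $N_s$ is a Schatten norm of a weighted copy of $J$ (definition \ref{Ndef}). The positive elements $J$ are the Choi operators of completely positive maps which need not preserve the trace. For a general channel and $\sR(\tilde S_\Phi)<R<I_{1/2}(\Phi)$ we obtain only bounds on $\sE(R)$.

The main tool is a way for the receiver to test, exactly and coherently, whether he can already decode. The test uses a sublinear amount of forward communication and, when it fails, does little harm to his later attempts.

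The paper is organized as follows. Section \ref{prelim} fixes notation and lists the results we quote. Section \ref{stream} reduces the streaming problem to one about rateless codes, and section \ref{upper} bounds the performance of such codes. In section \ref{exact} we construct the test and the codes needed for \eqref{crossing}. Section \ref{multi} contains the codes needed for \eqref{Rformula}. In section \ref{final} we assemble the main theorem and give two examples.

\section{\textbf{Preliminaries on Multigraphs and R\'enyi Quantities}}\label{prelim}
\textbf{Convention: Hilbert spaces are finite dimensional and logarithms are to base $2$. The letters $\rho,\sigma,\tau$ denote density operators.}

Let $\Phi:B(H_{in})\rightarrow B(H_{out})$ be a quantum channel. We equip $\cH=B(H_{in},H_{out})$ with the Hilbert Schmidt inner product. For $X\in B(H_{in})$ and $Y\in B(H_{out})$, we write $X\otimes Y$ for the operator $E\mapsto YEX$ on $\cH$. A completely positive map $\Psi$ with Kraus operators $E_i$ has the Choi operator $C_\Psi=\sum_i\theta_{E_i,E_i}$, where $\theta_{E,F}=\langle F,\cdot\rangle E$. For $J\geq0$ on $\cH$ put
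$$J_\rho=(\rho^{1/2}\otimes1)J(\rho^{1/2}\otimes 1).$$
Thus $(C_\Psi)_\rho$ is the result of applying $\Psi$ to a purification of $\rho$.

Let $\cK\subseteq\cH$ be the Kraus space of $\Phi$. By section 3 of \cite{HB26}, after taking adjoints of the Kraus operators,
$$\tilde S_\Phi=span\,\{\theta_{E,F}\:|\:E,F\in\cK\}\quad\text{and}\quad S_\Phi=span\,\{E^*F\:|\:E,F\in \cK\}.$$
The positive cone $\tilde S_\Phi^+$ consists of the Choi operators of the completely positive maps with Kraus operators in $\cK$. We call $S_\Phi$ complete if $S_\Phi=B(H_{in})$.

\begin{defn}
For positive operators $\zeta,\omega$ let
$$Q_\alpha(\zeta\|\omega)=\tr\big(\omega^{\frac{1-\alpha}{2\alpha}}\zeta\,\omega^{\frac{1-\alpha}{2\alpha}}\big)^\alpha\quad\text{for }\alpha\geq\tfrac12,$$
and $Q_\alpha(\zeta\|\omega)=Q_{1-\alpha}(\omega\|\zeta)$ for $0<\alpha<\frac12$. For $0<\alpha<1$ put $D_\alpha=\frac1{\alpha-1}\log Q_\alpha$. The \textbf{R\'enyi information} of $\Phi$ is
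$$I_\alpha(\Phi)=\min_\tau\max_\rho D_\alpha\big((C_\Phi)_\rho\,\|\,\rho\otimes\tau\big).$$
\end{defn}
On states, $D_\alpha$ is the regularized measured R\'enyi divergence (\cite{HT16}, \cite{MH23}). In particular it is nondecreasing in $\alpha$.

\begin{defn}\label{Ndef}
Let $s\in[-1,1]$ and $p=1/(1-s)$. With Schatten (quasi-)norms, put $\nu_s(\zeta\|\omega)=\|\omega^{-s/2}\zeta\omega^{-s/2}\|_p$ and
$$\nu_s(J;\rho,\sigma)=\big\|(\rho^{\frac{1-s}2}\otimes\sigma^{-\frac s2})\,J\,(\rho^{\frac{1-s}2}\otimes\sigma^{-\frac s2})\big\|_p.$$
When $s\geq0$, we require that $\zeta$ be supported in the support of $\omega$ and that $\sigma$ be invertible, and $\rho$ is omitted if $s=1$. For $0\leq s\leq1$ let
$$N_s(J)=\inf_\sigma\max_\rho\nu_s(J;\rho,\sigma),\qquad N_{-1}(J)=\max_\tau\min_\rho\nu_{-1}(J;\rho,\tau).$$
The number $\sR(\tilde S_\Phi)$ is defined by \eqref{Rformula}.
\end{defn}
For $s<1$ we have $\nu_s(\zeta\|\omega)^p=Q_p(\zeta\|\omega)$ and $\nu_s(J;\rho,\sigma)=\nu_s(J_\rho\|\rho\otimes\sigma)$. Besides Sion's minimax theorem, we use the following results.
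\begin{enumerate}[(F1)]
\item (\cite{FL13}) For $\alpha<1$, $Q_\alpha$ is jointly concave and does not decrease when a channel is applied to both arguments. For $\alpha>1$ it is jointly convex and does not increase. We refer to this monotonicity, and to the evident one of $\nu_1$, as data processing. It gives $\tr J_\rho\leq\nu_s(J;\rho,\sigma)$ for $s\geq0$.
\item (\cite{CL08}) The map $Y\mapsto\tr(T^*Y^{1/p}T)^p$ on positive operators is concave for $p\geq1$ and convex for $\frac12\leq p\leq1$.
\item (\cite{HT16}, lemma 7) If $\xi=(C_\Phi)_\rho$ and $\frac12\leq\alpha<1$, then for every state $\sigma$ on $H_{out}^{\otimes n}$,
\begin{equation}\label{additive}
Q_\alpha(\xi^{\otimes n}\|\rho^{\otimes n}\otimes\sigma)\leq\max_\tau Q_\alpha(\xi\|\rho\otimes\tau)^n.
\end{equation}
\item (\cite{DJKR06}) For $0\leq s\leq 1$ and $Y\geq0$, the quantity $\sup_\sigma\|(1\otimes\sigma^{s/2})Y(1\otimes\sigma^{s/2})\|_{1/s}$ is multiplicative under tensor products.
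\item (\cite{Tro12}) Let $Y_1,\dots,Y_t$ be independent random $u\times u$ matrices with $0\leq Y_i\leq\Lambda$. If $\mathbb{E}Y_i=1$ and $\varepsilon\leq1$, then $\|\frac1t\sum Y_i-1\|\leq\varepsilon$ except with probability $2ue^{-t\varepsilon^2/3\Lambda}$. If $\Lambda=1$ and $y\geq6\|\sum\mathbb{E}Y_i\|$, then $\|\sum Y_i\|\leq y$ except with probability $u2^{-y}$.
\end{enumerate}

\begin{nota}\label{schur}
An operator on an $n$-fold tensor power is \textbf{invariant} if it commutes with the permutations of the factors. Let $D$ be the operator which multiplies each isotypic component of the symmetric group by the dimension of its irreducible representation. By Schur--Weyl duality, the invariant operators form an algebra of dimension $\poly(n)$, in which $D$ is central, and $\tr D^{-1}\leq\poly(n)$. An invariant $Z\geq0$ with $\|Z\|_{1/s}\leq1$ satisfies $Z\leq D^{-s}$. We let $\tau_n$ be the normalization of $D^{-1}$ on $H_{out}^{\otimes n}$, so that every invariant state there is at most $\poly(n)\tau_n$. From now on $D$ acts on $\cH^{\otimes n}$.

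A \textbf{flat state} is an invariant projection on $H_{in}^{\otimes n}$ divided by its trace. Powers of flat states are taken on their supports. Sorting the products of eigenvectors of $\rho$ by type gives $\rho^{\otimes n}=\sum_y\pi_y\rho_y$, where $\pi$ is a probability vector and the $\rho_y$ are $\poly(n)$ flat states whose support projections sum to $1$. We write $\rho_{(n)}$ for a $\rho_y$ with largest $\pi_y$. For fixed $a\geq0$,
\begin{equation}\label{types}
\rho_{(n)}^a\leq\poly(n)\,(\rho^{a})^{\otimes n}\quad\text{and}\quad(\rho^a)^{\otimes n}\leq\sum_y\rho_y^a.
\end{equation}
\end{nota}

\section{\textbf{Streaming Schemes and Rateless Codes}}\label{stream}
Throughout, Alice and Bob have quantum memories and may apply arbitrary local channels. Bob may send any quantum system to Alice at any moment, free of charge. In particular they can share entanglement and randomness.

\begin{defn}
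Let $R>0$ and let $d,q$ be positive integers. In a \textbf{streaming scheme}, Alice uses $\Phi$ once at each time $1,2,\dots$, and at times divisible by $q$ she may also send one noiseless bit. Independent uniform bits $m_1,m_2,\dots$ are handed to her, the bit $m_i$ at time $\lceil i/R\rceil$. Bob must output an estimate $\hat m_i$ at time $\lceil i/R\rceil+d$. Let $P_q(R,d)$ be the infimum of $\sup_i\Pr[\hat m_i\neq m_i]$ over all schemes. The \textbf{reliability function} is
$$\sE(R)=\inf_q\ \limsup_{d\to\infty}\ -\frac1d\log P_q(R,d).$$
\end{defn}

\begin{defn}
A \textbf{rateless code} uses $\Phi$ exactly $n$ times and a noiseless bit exactly $c$ times, in a fixed order. Alice holds $m\in\{0,1\}^K$. At the end Bob outputs a random number $L\leq K$ and a string which is surely the prefix $m_{\leq L}$. For $b>0$, the \textbf{$b$-rate} of the code is
$$-\frac1{bn}\log\max_m\mathbb{E}\,2^{-b(L-c)}.$$
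\end{defn}

The next two propositions relate these notions. The queueing argument in the first follows Sahai \cite{Sah08}.

\begin{prop}\label{toStream}
Let $R'>R$ and $b>0$. Suppose that for each $\varepsilon>0$ there is a rateless code of $b$-rate at least $R'$ in which $L-c\geq-\varepsilon n$ surely. Then $P_q(R,d)=O(2^{-bRd})$ for every $q$. If $L$ is constant in these codes, then $P_q(R,d)=0$ for large $d$. If $S_\Phi$ is not complete, the schemes need no noiseless bits.
\end{prop}
\begin{proof}
Put $\lambda=bR$. A \emph{packet code of price $\beta$} transmits packets of some fixed size $M$ without error, in a random time $t$ whose end is known to both parties, with $\mathbb{E}2^{\lambda t}\leq2^{\beta M}$ for every content and starting time. The noiseless link is a packet code of price $\beta_0=\lambda q$. If $S_\Phi$ is not complete, one use of $\Phi$ with entanglement carries a bit without error (\cite{DSW16}, proof of proposition 2), and we use this in place of the link.\\
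\textbf{Claim:} There is a packet code of price less than $b$.\\
\textbf{Proof of claim:} Let $\gamma=b(R'-R)/2$ and fix a rateless code with $\varepsilon=\gamma/\beta_0$. For $b\leq\beta\leq\beta_0$,
$$\mathbb{E}2^{-\beta(L-c)}\leq2^{(\beta-b)\varepsilon n-bR'n}\leq2^{-(\lambda+\gamma)n}.$$
Given a packet code of size $M$ and such a price $\beta$, run $NM$ copies of the rateless code in lockstep. Replace each layer of $NM$ noiseless bits by $N$ packets. At the end, send the $\sum_i(K-L_i)$ missing bits in further packets. Conditioning on the transcripts of the rateless codes, we see that the total time satisfies
$$\mathbb{E}2^{\lambda t}\leq2^{\beta M}\big(2^{\lambda n+\beta K}\max_m\mathbb{E}2^{-\beta(L-c)}\big)^{NM}\leq2^{\beta M+NM(\beta K-\gamma n)}.$$
For large $N$ this is a packet code of size $NMK$ and price at most $\beta-\gamma n/2K$. Finitely many repetitions prove the claim.

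Take a packet code of size $M$ and price $\beta<b$. Cut the stream into packets and serve them in order, with service times $t_1,t_2,\dots$. If packet $j$ misses one of its deadlines, then for some $i\leq j$,
$$t_i+\dots+t_j>(j-i-1)M/R+d-1.$$
By Markov's inequality this has probability at most $2^{\beta M(j-i+1)-bM(j-i-1)-\lambda(d-1)}$. The sum over $i$ is $O(2^{-\lambda d})$, uniformly in $j$.

If $L$ is constant, all bounds in the claim hold with maxima in place of expectations. Then $t<M/R$ surely, and no deadline is missed when $d$ is large.
\end{proof}

\begin{prop}\label{fromStream}
If $\sE(R)>bR$, then for every $R'<R$ there is a rateless code of $b$-rate at least $R'$.
\end{prop}
\begin{proof}
Fix $q$ with $R-1/q>R'$. There are $e>bR$ and arbitrarily large $d$ admitting a scheme with bit error probability at most $2^{-ed}$. Put $g=q\lceil\sqrt d\rceil$ and $n=gd$.

We run the scheme in sessions, for a total time $n$. In each session Alice supplies it with the bits of $m$ not yet confirmed, masked by fresh shared random bits. Bob feeds back his estimates. Every $g$ steps, Alice uses one noiseless bit to say whether all estimates of the session are correct. If so, they are confirmed. Otherwise a new session begins. Bob outputs the confirmed bits, and $c=n/q+d$.

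A session of length $t$ confirms at least $R(t-g-d)-1$ bits. Whatever $m$ and the past are, it fails with probability at most $Rn2^{-ed}$. Summing over the number $j$ of failed sessions gives
$$\mathbb{E}2^{-bL}\leq2^{-bRn}\sum_{j\geq0}(Rn2^{-ed})^j\,2^{b(j+1)(R(d+g)+1)}\leq2^{-bRn+O(d)}.$$
Since $d/n\to0$, the $b$-rate is at least $R-1/q-o(1)$.
\end{proof}

\section{\textbf{Upper Bounds on Rateless Codes}}\label{upper}
We compare $\Phi$ with a channel that discards its input. In this section $\zeta$ and $\omega$ are positive operators on $\cR\otimes H_{in}$, where $\cR$ is arbitrary. For channels and $s>0$, the following chain rule is due to Cooney, Mosonyi and Wilde \cite{CMW16}.

\begin{lem}\label{chain}
Let $\Psi$ be completely positive with Choi operator $J$. For $0\leq s\leq1$,
$$\nu_s\big((id\otimes\Psi)\zeta\,\|\,\omega_\cR\otimes\sigma\big)\leq\nu_s(\zeta\|\omega)\,\max_\rho\nu_s(J;\rho,\sigma).$$
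For $-1\leq s<0$ the reverse inequality holds, with $\min_\rho$ in place of $\max_\rho$.
\end{lem}
\begin{proof}
For $s=1$ this follows from $J\leq\nu_1(J;\rho,\sigma)\,1\otimes\sigma$. Let $s<1$ and $Z=\omega_\cR^{-s/2}\zeta\omega_\cR^{-s/2}$. By data processing we may replace $\nu_s(\zeta\|\omega)$ by $\|Z_\cR\|_p$, which we normalize to $1$. Then $\xi=Z_\cR^{(p-1)/2}ZZ_\cR^{(p-1)/2}$ is a state with $\xi_\cR=Z_\cR^p$ and $\xi_\cR^{-s/2}\xi\xi_\cR^{-s/2}=Z$. So the left side equals $\nu_s((id\otimes\Psi)\xi\|\xi_\cR\otimes\sigma)$. If we enlarge $\cR$ to purify $\xi$, this becomes $\nu_s(J;\rho,\sigma)$, where $\rho$ is the marginal of $\xi$ on $H_{in}$. Data processing completes the proof.
\end{proof}

We call $\Phi$ \textbf{classical-quantum} if $\Phi(Y)=\sum_xY_{xx}\Phi_x$ for some states $\Phi_x$. We call it \textbf{irreducibly covariant} if $\Phi(U_gYU_g^*)=V_g\Phi(Y)V_g^*$ for unitary representations $U,V$ of a compact group, with $U$ irreducible.

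\begin{lem}\label{single}
Let $\frac12\leq\alpha<1$, or let $0<\alpha<\frac12$ and $\Phi$ be classical-quantum or irreducibly covariant. Put $\gamma=2^{-(1-\alpha)I_\alpha(\Phi)}$.
\begin{enumerate}
\item There is $\tau$ with $Q_\alpha((id\otimes\Phi)\zeta\|\omega_\cR\otimes\tau)\geq\gamma\,Q_\alpha(\zeta\|\omega)$ for all $\zeta,\omega$.
\item There are flat states $\rho_n$ with $Q_\alpha\big((C_\Phi^{\otimes n})_{\rho_n}\|\rho_n\otimes\tau_n\big)\leq\poly(n)\gamma^n$.
\end{enumerate}
\end{lem}
\begin{proof}
Write $b=(1-\alpha)/\alpha$ and $f(\rho,\tau)=Q_\alpha((C_\Phi)_\rho\|\rho\otimes\tau)$, so that $\gamma=\max_\tau\min_\rho f$.

Let $\alpha\geq\frac12$. Then (1) is lemma \ref{chain} with $s=-b$. The function
$$f(\rho,\tau)=\tr\big(C_\Phi^{1/2}(\rho^{1/\alpha}\otimes\tau^b)C_\Phi^{1/2}\big)^\alpha$$
is convex in $\rho$ by (F2) and concave in $\tau$ by (F1). So there is $\rho$ with $\max_\tau f(\rho,\tau)=\gamma$. The displayed expression is monotone in $\rho^{1/\alpha}$, hence (2) follows for $\rho_n=\rho_{(n)}$ from \eqref{types} and (F3).

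Let $\alpha<\frac12$. We first extend \eqref{additive} to this range. With $Y_\tau=\xi^{1/2b}(\rho\otimes\tau)\xi^{1/2b}$, the reverse H\"older inequality gives
$$Q_\alpha(\xi\|\rho\otimes\tau)^{1/(1-\alpha)}=\inf_\eta\tr Y_\tau\eta^{-1/b},$$
over invertible states $\eta$. The trace is convex in $\eta$ and linear in $\tau$, so one $\eta$ is nearly optimal against all $\tau$. For this $\eta$ the trace equals $\tr\tau W$ with $W\geq0$. Testing with $\eta^{\otimes n}$ and using $\|W^{\otimes n}\|=\|W\|^n$ proves \eqref{additive}.

If $\Phi$ is classical-quantum, let $\gamma'=\max_\tau\min_xQ_\alpha(\Phi_x\|\tau)$. Measuring the input, appending $\Phi_x$ or $\tau$, and forgetting $x$ proves (1) with $\gamma'$ in place of $\gamma$. For diagonal $\rho$ we have $f(\rho,\tau)=\sum_x\rho_{xx}Q_\alpha(\Phi_x\|\tau)$, so some diagonal $\rho$ has $\max_\tau f(\rho,\tau)=\gamma'$.

If $\Phi$ is irreducibly covariant, let $\rho$ be maximally mixed and $\gamma'=\max_\tau f(\rho,\tau)$. By concavity the maximum is attained at a $\tau$ commuting with $V$. A single teleportation procedure implements $\Phi$ from the state $(C_\Phi)_\rho$ and the constant channel $\tau$ from the state $\rho\otimes\tau$ (\cite{CDP09}). This proves (1) with $\gamma'$.

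In both cases, taking $\zeta=\omega$ pure shows $\gamma\geq\gamma'$, and the chosen $\rho$ shows $\gamma\leq\gamma'$. In the covariant case $\rho^{\otimes n}$ is flat and (2) is \eqref{additive}. In the classical-quantum case the left side of \eqref{additive} is the $\pi$-average of the corresponding quantities for the $\rho_y$, and (2) holds for $\rho_{(n)}$.
\end{proof}

The argument given for classical-quantum channels applies to the noiseless bit, compared with the maximally mixed state. It gives the factor $2^{\alpha-1}$ for $Q_\alpha$ and the factor $2^s$ for $\nu_s$.

\begin{prop}\label{converse}
\begin{enumerate}
\item Under the hypothesis of lemma \ref{single}, every rateless code has $b$-rate at most $I_\alpha(\Phi)$, where $b=(1-\alpha)/\alpha$.
\item Let $\Phi$ be arbitrary, $b>1$, $0\leq s\leq1$ and $0\neq J\leq C_\Phi$ with $J\geq0$. Every rateless code has $b$-rate at most
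$$\frac{(b-1)\log N_s(J)-(b+s)\log N_{-1}(J)}{b(1+s)}.$$
\end{enumerate}
\end{prop}
\begin{proof}
Run the code with every output of $\Phi$ replaced by a state $\tau$, and every noiseless bit by a random bit. Nothing reaches Bob, so the law $\omega$ of his output does not depend on $m$. Put $\omega_\ell=\omega(\ell,m_{\leq\ell})$ and $a(m)=\sum_\ell2^\ell\omega_\ell$. The average of $a(m)$ over $m$ is $1$. Let $p_\ell=\Pr[L=\ell]$ in the true run.

(1) Take $\tau$ from lemma \ref{single}. We follow $Q_\alpha$ between the joint states of Alice and Bob in the two runs, using data processing for all local steps. With H\"older's inequality,
$$2^{-(1-\alpha)(nI_\alpha+c)}\leq\sum_\ell p_\ell^\alpha\omega_\ell^{1-\alpha}\leq(\mathbb{E}2^{-bL})^\alpha a(m)^{1-\alpha}.$$
Now choose $m$ with $a(m)\leq1$.

(2) Run the code with the map whose Choi operator is $J$. Since $J\leq C_\Phi$, wrong outputs have weight zero, and $(\ell,m_{\leq\ell})$ has a weight $t_\ell\leq p_\ell$. Put $g(u)=\sum_\ell t_\ell2^{u(\ell-c)}$. Take $\tau$ optimal for $N_{-1}(J)$. Define $\omega'$ and $a'$ in the same way from an invertible $\sigma$, and let $N=\max_\rho\nu_s(J;\rho,\sigma)$. Lemma \ref{chain} gives
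$$\Big(\sum_\ell\sqrt{t_\ell\omega_\ell}\Big)^2\geq N_{-1}(J)^n2^{-c},\qquad\big\|(t_\ell\,\omega_\ell'^{-s})_\ell\big\|_{1/(1-s)}\leq N^n2^{sc}.$$
By H\"older's inequality, $N_{-1}(J)^n\leq g(-1)a(m)$ and $g(s)\leq N^na'(m)^s$. Also $g(-1)\leq g(-b)^{1-\eta}g(s)^\eta$ for $\eta=(b-1)/(b+s)$. By concavity of the logarithm, some $m$ has $a(m)a'(m)^{s\eta}\leq1$. For this $m$,
$$\mathbb{E}2^{-b(L-c)}\geq g(-b)\geq\big(N_{-1}(J)N^{-\eta}\big)^{n/(1-\eta)}.$$
Optimizing over $\sigma$ finishes the proof.
\end{proof}

\section{\textbf{Exact Decoding with Feedback}}\label{exact}
\begin{defn}
Suppose that Alice knows $w$. An \textbf{operation} is a family of isometries $O_w:\cB_w\rightarrow\cB'$, defined on subspaces $\cB_w$ of a space $\cB$ held by Bob. It has \textbf{cost} $c$ if it is implemented exactly by local isometries, feedback and at most $c/2$ noiseless forward qubits, with the result held by Bob and all other registers left in a fixed state. An operation with $\cB_w=\cB$ is \textbf{$\Lambda$-gentle} if
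$$\Big\|\sum_wO_wY_wO_w^*\Big\|\leq\Lambda\Big\|\sum_wY_w\Big\|\quad\text{for all families}\quad Y_w\geq0.$$
\end{defn}
By teleportation, cost $c$ can be paid with $c$ noiseless bits. We use three observations freely.
\begin{itemize}
\item Appending $k$ bits known to Alice costs at most $k+1$, by superdense coding.
\item Bob can dispose of a register whose pure state depends only on $w$. He sends it to Alice, who resets it.
\item Different operations can be controlled coherently on a label with $u$ values held by Bob. The cost is the maximum of the costs plus $O(\log u)$. Bob lends Alice a copy of the label, and each protocol is run as a sequence of rounds of one forward qubit, padded with idle rounds.
\end{itemize}

The next lemma is the test mentioned in the introduction. Its first step uses quantum fingerprints (\cite{BCWW01}). Splitting a Gram matrix, as in its second step, is familiar from query complexity (\cite{BSS03}) and is used for list decoding in \cite{DGL26}.

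\begin{lem}\label{herald}
Let $V_w:\cE\rightarrow\cB$, $w\in\{0,1\}^k$, be isometries, where $k\geq1$. Let $\Pi$ be a projection on $\cE$ with $\|\sum_wV_w\Pi V_w^*\|\leq\Lambda$, where $\Lambda\geq1$. There is an $8k^2$-gentle operation $(O_w)$ such that
$$V_wv\longmapsto\ket{\mathrm{yes}}\ket w\otimes\Pi v+\ket{\mathrm{no}}\otimes O_wV_w(1-\Pi)v$$
has cost $O(\sqrt k+\log\Lambda+\log\log(4\dim\cE))$.
\end{lem}
\begin{proof}
Let $\cE_0=\Pi\cE$. We build $O_w$ in three steps. Gentleness constants multiply under composition, and Bob's own isometries are $1$-gentle.

\emph{Step 1: making the subspaces nearly orthogonal.} The Gram matrix $\Gamma=(\Pi V_w^*V_{w'}\Pi)$ acts on $\mathbb{C}^{2^k}\otimes\cE_0$. Its norm is at most $\Lambda$ and its diagonal blocks are the identity. Let $S_1,\dots,S_t$ be diagonal matrices of independent random signs $S_i(w)$. Then $\mathbb{E}S_i\Gamma S_i=1$. By (F5), for some $t=O(\Lambda k^2(k+\log\dim\cE))$ and some choice of signs,
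$$\frac1t\sum_iS_i\Gamma S_i=1+Z\quad\text{with}\quad\|Z\|\leq\frac1k.$$
Alice sends the unit vector $t^{-1/2}\sum_iS_i(w)\ket i$. This is $1$-gentle, and the Gram matrix becomes $1+Z$. The diagonal blocks of $Z$ vanish.

\emph{Step 2: making them orthogonal.} Let $Z_j$ consist of the blocks of $Z$ for which $w$ and $w'$ first differ in bit $j$. Then $Z=\sum_jZ_j$. Moreover $\|Z_j\|\leq\|Z\|$, because $Z_j$ is the part of a pinching of $Z$ that is odd under conjugation by $(-1)^{w_j}$. Hence $1+Z=\sum_j(\frac1k+Z_j)$ is a sum of positive matrices. So Bob has an isometry which takes the vector belonging to $w$ and $v\in\cE_0$ to
$$\sum_j\ket j\otimes(\tfrac1k+Z_j)^{1/2}(\ket w\otimes v).$$
He extends it isometrically to his whole space, enlarging the second factor if necessary. Then he sends the register $j$ to Alice, who returns $\ket j\ket{w_j}$. This step is $k$-gentle, since it maps $Y\geq0$ to an operator bounded by $k$ times the pinching of $Y$ in $j$, tensored with the identity. The $(w,w')$ block of $Z_j$ vanishes when $w_j=w'_j$, so the Gram matrix is now the identity. Bob applies an isometry into a space $\mathbb{C}^{2^k}\otimes\cB''$, with $\cE_0\subseteq\cB''$, after which the vector belonging to $w$ and $v\in\cE_0$ is $\ket w\otimes v$.

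\emph{Step 3: checking the guess.} Cut the $k$ positions into $r\leq\lceil\sqrt k\rceil$ segments of length at most $\lceil\sqrt k\rceil$. Let $i(w,w')$ be the first segment on which $w$ and $w'$ differ, and let $i(w,w)=r+1$. We implement $\ket{w'}\mapsto\ket{w'}\ket{i(w,w')}$ as follows.

In round $i$, Bob sends a copy of segment $i$ of $w'$, or zeros if a mismatch has been announced. Suppose that no mismatch has occurred yet. If the segment agrees with hers, Alice resets it, and otherwise she stores it and records $i$. In every round she answers with one qubit, saying whether a mismatch has occurred so far. After round $r$ she sends her record and the stored segment. Bob erases the segment and the answers, which are functions of $w'$ and $i(w,w')$. Each step is injective on the basis vectors that occur, and the cost is $O(\sqrt k)$.

Let $e_{w,i}$ project onto the strings that agree with $w$ on the first $i$ segments, with $e_{w,0}=1$ and $e_{w,r+1}=0$. The isometry just implemented is $\sum_i(e_{w,i-1}-e_{w,i})\otimes\ket i$. It maps $Y\geq0$ to an operator bounded by
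$$2(r+1)\sum_i(e_{w,i-1}Ye_{w,i-1}+e_{w,i}Ye_{w,i})\otimes\ket i\langle i|.$$
For fixed $i$, the projections $e_{w,i}$ are pairwise equal or orthogonal. Thus $\|\sum_we_{w,i}Y_we_{w,i}\|\leq\|\sum_wY_w\|$, and this step is gentle with constant $4(r+1)\leq8k$.

Let $O_w$ be the composition of the three steps, and let $\mathcal{Y}=\mathbb{C}^{2^k}\otimes\cE_0\otimes\ket{r+1}$. For $v\in\cE_0$ we have $O_wV_wv=\ket w\otimes v\otimes\ket{r+1}\in\mathcal{Y}$. For $v\perp\cE_0$, the component of $O_wV_wv$ in $\mathcal{Y}$ has first register $\ket w$. It therefore lies in $O_wV_w\cE_0$, which is orthogonal to $O_wV_wv$, and so it vanishes. Bob attaches the flag ``yes'' on $\mathcal{Y}$ and ``no'' on $\mathcal{Y}^\perp$.
\end{proof}

Fix an integer $\kappa>\log\dim\cH$, and put $k=\kappa n$. The next proposition says that Bob can perform any invariant projective measurement on the channel output and its reference, and that an outcome which is unlikely for a useless channel earns him many message bits.

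\begin{prop}\label{block}
Let $\rho$ be a flat state and $\cE\subseteq\cH^{\otimes n}$ the support of $\rho\otimes1$. Let $(P_j)$ be nonzero invariant projections summing to the identity of $\cE$, and let $\omega_j=\tr P_j(\rho\otimes\tau_n)$. There are integers $0\leq\ell_j\leq k$ with $2^{-\ell_j}\leq2^{o(n)}\omega_j$, and a protocol with $n$ uses of $\Phi$ and cost $k+o(n)$, with the following property. If Alice holds $m\in\{0,1\}^{2k}$ and the channel acts by $E\in\cK^{\otimes n}$, then Bob ends with
$$\sum_j\ket j\ket{m_{\leq k+\ell_j}}\otimes P_j(E\rho^{1/2}),$$
and all other registers are in a fixed state. The terms $o(n)$ are uniform in $\rho$ and $(P_j)$.
\end{prop}
\begin{proof}
There are at most $\poly(n)$ projections $P_j$, and $\omega_j\geq2^{-k}/\poly(n)$. Let $h=\lceil n^{3/4}\rceil$, and let $\ell_j$ be the largest multiple of $h$ not exceeding $\min\{k,-\log\omega_j\}$. Put $P_{(\ell)}=\sum_{\ell_j=\ell}P_j$.

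For $w\in\{0,1\}^k$ choose independent Haar unitaries $U_w$ on the support of $\rho$, and let $V_wv=vU_w$ on $\cE$. Then $\mathbb{E}V_wP_jV_w^*=\rho\otimes\tr_{in}P_j$. The normalized top eigenprojection of $\tr_{in}P_j$ is an invariant state $\sigma$. So this expectation has norm $\tr P_j(\rho\otimes\sigma)\leq\poly(n)\omega_j$. By (F5) and a union bound, we can fix the $U_w$ so that
\begin{equation}\label{lists}
\Big\|\sum_{w\in W}V_wP_{(\ell)}V_w^*\Big\|\leq\poly(n)
\end{equation}
for every $\ell$ and every set $W$ of the $2^\ell$ words with a given prefix of length $k-\ell$.

Bob prepares the purification $\rho^{1/2}$ and sends its input part to Alice. She applies $U_w$ with $w=m_{\leq k}$ and uses the channel. Bob now holds $V_wv$, where $v=E\rho^{1/2}$.

They go through the multiples $\ell$ of $h$ in $[0,k]$ in decreasing order. Before stage $\ell$, the part of the state in which no ``yes'' has occurred is $V'_w\sum_{\ell'\leq\ell}P_{(\ell')}v$, where $V_w'$ is $V_w$ followed by the operations $O_w$ of the earlier stages. In this part, Alice extends the prefix of $w$ known to Bob to length $k-\ell$. They then apply lemma \ref{herald} to the remaining $\ell$ bits, with $\Pi=P_{(\ell)}$. For $\ell=0$, Bob knows $w$ and simply inverts $V_w'$. By \eqref{lists} and gentleness, the lemma applies with
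$$\Lambda=\poly(n)(8k^2)^{k/h+1},$$
so its cost is $O(\sqrt n)$. In the parts where ``yes'' has already occurred, Alice sends the next $h$ bits of $m$ instead.

A ``yes'' at stage $\ell$ thus leads to $\ket{m_{\leq k+\ell}}\otimes P_{(\ell)}v$, and Bob finally splits $P_{(\ell)}$ into the $P_j$. There are $O(n^{1/4})$ stages, and the total cost is $k+O(n^{3/4})$.
\end{proof}

\begin{prop}\label{achieve}
Under the hypothesis of lemma \ref{single}, let $b=(1-\alpha)/\alpha$. There are rateless codes with $L-c\geq-o(n)$ whose $b$-rates are at least $I_\alpha(\Phi)-o(1)$.
\end{prop}
\begin{proof}
Take $\rho_n$ from lemma \ref{single}, and put $\xi=(C_\Phi^{\otimes n})_{\rho_n}$ and $\omega=\rho_n\otimes\tau_n$. If $\alpha\geq\frac12$, let $P_j$ be the joint eigenprojections of $\omega$ and of the pinching of $\xi$ by the eigenprojections of $\omega$. If $\alpha<\frac12$, exchange the roles of $\xi$ and $\omega$.

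Invariant operators have $\poly(n)$ distinct eigenvalues, so the pinching is an average of $\poly(n)$ unitary conjugations. Since $Y\mapsto\tr Y^a$ is subadditive for $a\leq1$, the numbers $p_j=\tr P_j\xi$ satisfy
$$\sum_jp_j^\alpha\omega_j^{1-\alpha}\leq\poly(n)\,Q_\alpha(\xi\|\omega).$$
Apply proposition \ref{block} and measure $j$. Then $L=k+\ell_j$ with probability $p_j$, and $c=k+o(n)$. Therefore
$$\mathbb{E}2^{-b(L-c)}\leq2^{o(n)}\sum_jp_j\omega_j^b\leq2^{o(n)}\Big(\sum_jp_j^\alpha\omega_j^{1-\alpha}\Big)^{1/\alpha}\leq2^{-nbI_\alpha(\Phi)+o(n)}.\qedhere$$
\end{proof}

\section{\textbf{Coding on the Multigraph}}\label{multi}
To reach the end of the curve, Bob must not measure how many bits he has earned. He keeps a superposition, and uses its successful branches to cancel the unsuccessful ones. The cancellation rests on the following operation.

\begin{lem}\label{rotate}
Let $w\in\{0,1\}^u$ and $\vartheta=2^{-u/2}$, and let $\ket\perp$ be a unit vector orthogonal to all $\ket w$. The operation
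$$x\ket\perp+y\ket w\longmapsto\frac{x-\vartheta y}{\sqrt{1+\vartheta^2}}\ket\perp+\frac{\vartheta x+y}{\sqrt{1+\vartheta^2}}\ket w$$
has cost $O(\sqrt u)$.
\end{lem}
\begin{proof}
Apply lemma \ref{herald} with $\cE=\mathbb{C}^2$ and $\Pi$ the projection onto $(\vartheta,1)$. The Gram matrix of the vectors $\vartheta\ket\perp+\ket w$ has norm $2$, so we may take $\Lambda=2$. In the case ``no'', Bob holds a multiple of a unit vector depending only on $w$. He disposes of it and replaces it by $\ket\perp$.
\end{proof}

We next turn the infimum in \eqref{Rformula} into an operator inequality.

\begin{lem}\label{dual}
Let $0\leq s\leq1$ and $0<\mu<2^{(1+s)\sR(\tilde S_\Phi)}$. There are states $X,\rho$ on $H_{in}$, with $\rho$ invertible, and an invertible $G\geq0$ on $\cH$ such that, for all $\sigma$ and $\tau$,
\begin{enumerate}
\item $\tr GJ\leq\nu_s(J;\rho,\sigma)$ for every $J\geq0$ on $\cH$;
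\item $\mu\,\nu_{-1}(J;X,\tau)\leq\tr GJ$ for every $J\in\tilde S_\Phi^+$.
\end{enumerate}
\end{lem}
\begin{proof}
Put $\mu_0=2^{(1+s)\sR(\tilde S_\Phi)}$. By (F1) and (F2), the function $\nu_s(J;\rho,\sigma)$ is quasi-convex in $(J,\sigma)$ and quasi-concave in $\rho$, while $\nu_{-1}(J;X,\tau)^{1/2}$ is concave in $(J,\tau)$ and convex in $X$. Both $\nu_s$ and $\nu_{-1}$ are monotone and homogeneous in $J$.

On the convex set of triples $(J,\sigma,\tau)$ with $J\in\tilde S_\Phi^+$ and $\max_\rho\nu_s\leq1$, we have $\min_X\nu_{-1}\leq1/\mu_0$. By Sion's theorem one $X$ works for all these triples. Fix this $X$. On the convex set of triples with $J\in\tilde S_\Phi^+$ and $\mu_0\nu_{-1}\geq1$, we then have $\max_\rho\nu_s\geq1$, and again one $\rho$ works for all of them. Mixing $\rho$ with a little of the maximally mixed state, we obtain an invertible $\rho$ and some $\mu_1>\mu$ with
$$\mu_1\nu_{-1}(J;X,\tau)\leq\nu_s(J;\rho,\sigma)\quad\text{for all }J\in\tilde S_\Phi^+\text{ and all }\sigma,\tau.$$

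Consider the set of self-adjoint operators dominated by some $J\geq0$ with $\inf_\sigma\nu_s(J;\rho,\sigma)<1$. It is convex and contains a neighbourhood of $0$. It is disjoint from the nonempty convex set of $J\in\tilde S_\Phi^+$ with $\mu_1\max_\tau\nu_{-1}(J;X,\tau)\geq1$. So there is a self-adjoint $G$ such that $\tr G(\cdot)$ is at most $1$ on the first set and at least $1$ on the second. The first set contains all negative operators, hence $G\geq0$. Homogeneity gives (1), and (2) with $\mu_1$. Finally, $\rho\otimes1$ satisfies (1) as well. Replacing $G$ by $(1-\varepsilon)G+\varepsilon\rho\otimes1$ for a small $\varepsilon$ makes it invertible.
\end{proof}

For a flat state $\rho'$, we now apply proposition \ref{block} with the joint eigenprojections of $D$ and $\rho'\otimes\tau_n$. Let $\Gamma_\ell(\rho')$ be the positive operator on $\cK^{\otimes n}$ with quadratic form $E\mapsto\|P_{(\ell)}(E\rho'^{1/2})\|^2$.

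\begin{lem}\label{oneblock}
In the situation of lemma \ref{dual},
$$\sum_\ell2^{-\ell}\Gamma_\ell(X_{(n)})\leq2^{o(n)}\mu^{-n}\sum_y\sum_\ell2^{s\ell}\Gamma_\ell(\rho_y).$$
\end{lem}
\begin{proof}
Write $[Y]$ for the compression of $Y$ to $\cK$ or $\cK^{\otimes n}$. An eigenspace of $D$ has dimension at most $\poly(n)$ times the eigenvalue. Hence $\sum_j2^{-\ell_j}P_j\leq2^{o(n)}D(\rho'\otimes\tau_n)$, and the two sides commute. It follows that
\begin{align}
\sum_\ell2^{-\ell}\Gamma_\ell(\rho')&\leq2^{o(n)}\big[D(\rho'^{2}\otimes\tau_n)\big],\label{low}\\
\big[D^{-s}(\rho'^{1-s}\otimes\tau_n^{-s})\big]&\leq2^{o(n)}\sum_\ell2^{s\ell}\Gamma_\ell(\rho').\label{high}
\end{align}

Let $Y=(\rho^{\frac{s-1}2}\otimes1)G(\rho^{\frac{s-1}2}\otimes1)$. By Schatten duality, condition (1) says that $\|(1\otimes\sigma^{s/2})Y(1\otimes\sigma^{s/2})\|_{1/s}\leq1$ for all $\sigma$. By (F4) the same holds for $Y^{\otimes n}$ and $\tau_n$. Notation \ref{schur} gives $Y^{\otimes n}\leq D^{-s}(1\otimes\tau_n^{-s})$. With \eqref{types},
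\begin{equation}\label{Gbound}
G^{\otimes n}\leq\sum_yD^{-s}(\rho_y^{1-s}\otimes\tau_n^{-s}).
\end{equation}

Let $W=[X^2\otimes\tau]$ and $t=\tr W[G]^{-1}$. For $J=[G]^{-1}W[G]^{-1}$ we have $\nu_{-1}(J;X,\tau)=t^2$ and $\tr GJ=t$. So condition (2) gives $t\leq1/\mu$. As $t=\tr\tau Z$ for a fixed $Z\geq0$, this means $\|Z\|\leq1/\mu$. Therefore $W_n=[(X^2)^{\otimes n}\otimes\tau_n]$ satisfies
$$\tr W_n([G]^{\otimes n})^{-1}=\tr\tau_nZ^{\otimes n}\leq\mu^{-n}.$$
All operators here are invariant, so $[D]W_n\leq\mu^{-n}[G]^{\otimes n}$. The lemma follows by combining this with \eqref{low}, \eqref{types}, \eqref{Gbound} and \eqref{high}.
\end{proof}

The input $X$ in this lemma depends on $s$, and a single $X$ need not serve all $s$. We therefore let a branch that has fallen behind move slowly from $s=1$ to $s=0$.

\begin{prop}\label{zero}
If $0<R'<\sR(\tilde S_\Phi)$, there is a rateless code in which $L$ is constant and $L-c$ is at least $R'$ times the number of uses of $\Phi$.
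\end{prop}
\begin{proof}
\emph{Parameters.} Choose $R>R'$ and $\delta>0$ with $R+4\delta<\sR(\tilde S_\Phi)$, and take $\kappa>R$. Let $j_0=\lceil4\kappa/\delta\rceil+1$. Define $s_j=1$ for $j\leq j_0$, and
$$s_{j+1}=\max\Big\{0,\ s_j-\frac{\delta}{\kappa(j+1)}\Big\}\quad\text{for }j\geq j_0.$$
The harmonic series diverges, so there is a first $j_1$ with $s_{j_1}=0$. We fix a number $N$ of rounds with $R-j_1\kappa/N>R'$, and take the block length $n$ large in terms of all these constants. Put $k=\kappa n$ and $r=\lfloor nR\rfloor$.

For $j\leq j_1$, apply lemma \ref{dual} with $s=s_j$ and $\mu=2^{(1+s)(R+4\delta)}$, obtaining $X^j$ and $\rho^j$. Let $\Gamma_\ell$ be the average of $\Gamma_\ell(\rho^j_y)$ over all $j$ and $y$. By lemma \ref{oneblock},
\begin{equation}\label{star}
\sum_\ell2^{r-\ell}\Gamma_\ell(X^j_{(n)})\leq2^{-3\delta n}\sum_\ell2^{s_j(\ell-r)}\Gamma_\ell.
\end{equation}

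\emph{Branches.} The message $m$ has $N(k+r)$ bits and is continued by zeros. After $t$ rounds, if the channel has acted by $E\in\cK^{\otimes nt}$, Bob will hold
$$\sum_a\ket a\ket{m_{\leq t(k+r)+x_a}}\otimes T_aE,$$
where the linear maps $T_a$ do not depend on $m$. We call $a$ a branch, $x_a$ its offset and $T_a^*T_a$ its weight. There will be $\poly(n)$ branches. The following moves have cost $o(n)$.
\begin{itemize}
\item Merge branches of equal offset, by moving their labels into the last register. Their weights add.
\item Split a branch with map $T$ into two with maps $ZT$ and $(1-Z^*Z)^{1/2}T$, for any contraction $Z$.
\item Lower an offset, by disposing of message bits.
\item Rotate a branch of offset $x<0$ against a branch of offset $0$, by lemma \ref{rotate} with $\vartheta=2^{x/2}$. Disjoint pairs can be rotated simultaneously.
\end{itemize}
Between rounds there is one \emph{leading} branch for each offset $x\geq0$, of weight $F_x$. There is also one \emph{lagging} branch, with map $T_{j,x}$, for each age $j\leq j_1$ and offset $-jk\leq x<0$. Any of these maps may be zero. Put
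\begin{gather*}
M_j=\sum_x2^{-x}T_{j,x}^*T_{j,x},\qquad\gamma_j=3k-(j-1)\delta n,\\
\Delta_j=\{0\leq x\leq jk\:|\:\gamma_j+s_jx>-\delta n\}.
\end{gather*}
For $j>j_0$ we have $\gamma_j+k\leq-\delta n$. Hence $\Delta_j\subseteq\{x>k\}$ for these $j$, and $\Delta_{j_1}$ is empty. We maintain the inequalities
\begin{equation}\label{invariant}
M_j\leq\sum_{x\in\Delta_j}2^{\gamma_j+s_jx}F_x\qquad(1\leq j\leq j_1).
\end{equation}
In particular the branches of age $j_1$ vanish. Initially there is only a leading branch of offset $0$, so \eqref{invariant} holds.

\emph{Transmission.} Each round begins with proposition \ref{block}, applied in every branch to the message bits not yet known there. All branches share the same $n$ uses of $\Phi$. Leading branches first split evenly over all the inputs $\rho^j_y$, and lagging branches of age $j$ use $X^j_{(n)}$. An outcome $\ell$ changes the offset by $\ell-r\in[-k,k]$.

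Descendants with offset $x\geq0$ become leading. The other descendants of a lagging branch of age $j$ get age $j+1$. A descendant of a leading branch with offset $x<0$ and weight $W$ is rotated against an empty branch of offset $0$. This creates a leading branch of offset $0$ and weight at least $2^{x-1}W$, and the rest gets age $1$. We merge branches and denote the new quantities by primes.\\
\textbf{Claim:} $M'_j\leq\frac12\sum_{0\leq x\leq jk}2^{\gamma_j+s_jx}F'_x$ for all $j\leq j_1$.\\
\textbf{Proof of claim:} For $j=1$ we have $M_1'\leq2^{2k+1}F_0'$, which suffices. For higher ages, \eqref{star} and \eqref{invariant} give
$$M'_{j+1}\leq2^{-3\delta n}\sum_{x\in\Delta_j}\sum_\ell2^{\gamma_j+s_j(x+\ell-r)}F_x\otimes\Gamma_\ell.$$
Put $x'=x+\ell-r$, so that $x'\leq(j+1)k$. If $x'\geq0$, then $F_x\otimes\Gamma_\ell$ is one of the summands of $F'_{x'}$. If $x'<0$, then $x<k$, which forces $j\leq j_0$ and $s_j=1$. In that case at least $2^{x'-1}F_x\otimes\Gamma_\ell$ has been added to $F'_0$. Therefore
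$$M'_{j+1}\leq2^{1-3\delta n}\sum_{0\leq x'\leq(j+1)k}2^{\gamma_j+s_jx'}F'_{x'}.$$
In this range $\gamma_j+s_jx'\leq\gamma_{j+1}+s_{j+1}x'+2\delta n$, and the claim follows.

\emph{Cancellation.} Bob splits each leading branch into two of equal weight and keeps one untouched. He lowers the others to offset $0$, merges them, and splits the result evenly into one copy for each of the $O(n)$ lagging branches. Every copy has the same map $S$, and $S^*S\geq2^{-\delta n}\sum_xF'_x$ for large $n$. Let
$$A_j=\Big(\frac12\sum_{x\in\Delta_j}2^{\gamma_j+s_jx}F'_x\Big)^{1/2}.$$
By the claim and the definition of $\Delta_j$, we have $M_j'\leq A_j^2+S^*S$. So the column of the maps $2^{-x/2}T'_{j,x}$ factors through the column $(A_j,S)$ by a contraction. That is,
$$2^{-x/2}T'_{j,x}=Y_xA_j+Z_xS,\quad\text{with}\quad\sum_xY_x^*Y_x\leq1\text{ and }\|Z_x\|\leq1.$$
Bob splits off $Z_xS$ from the copy belonging to $(j,x)$, and they rotate the lagging branch $(j,x)$ against it. The new lagging map is
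$$\frac{T'_{j,x}-2^{x/2}Z_xS}{\sqrt{1+2^x}}=\frac{2^{x/2}Y_xA_j}{\sqrt{1+2^x}}.$$
Everything of offset $0$ is merged into the leading branch. The new weights satisfy $M_j\leq A_j^2$ and $F_x\geq\frac12F'_x$. This restores \eqref{invariant} and ends the round.

\emph{Decoding.} After $N$ rounds every offset is at least $-j_1k$. Alice sends the last $j_1k$ bits of $m$ noiselessly, and Bob reads off all of $m$. Thus $L=N(k+r)$ and $c=N(k+o(n))+j_1k$. Hence $(L-c)/Nn\to R-j_1\kappa/N>R'$.
\end{proof}

\section{\textbf{The Reliability Function}}\label{final}
\begin{thm}\label{main}
Let $\Phi$ be a quantum channel between matrix algebras and let $R>0$.
\begin{enumerate}
\item For every $\alpha\in[\frac12,1)$,
$$\sE(R)\geq\frac{1-\alpha}\alpha R\ \text{ if }R<I_\alpha(\Phi),\qquad\sE(R)\leq\frac{1-\alpha}\alpha R\ \text{ if }R>I_\alpha(\Phi).$$
In particular $\sE(R)=\frac{1-\alpha}\alpha R$ whenever $\alpha\in(\frac12,1)$ is the only order with $I_\alpha(\Phi)=R$.
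\item If $\Phi$ is classical-quantum or irreducibly covariant, the same statements hold for all $\alpha\in(0,1)$.
\item If $R<\sR(\tilde S_\Phi)$, then $P_q(R,d)=0$ for every $q$ and all large $d$. If $R>\sR(\tilde S_\Phi)$, then $\sE(R)<\infty$.
\end{enumerate}
If $S_\Phi$ is not complete, all this remains true for schemes without noiseless bits.
\end{thm}
\begin{proof}
Put $b=(1-\alpha)/\alpha$. The lower bounds in (1) and (2) follow from propositions \ref{achieve} and \ref{toStream}. The upper bounds follow from proposition \ref{fromStream} and part (1) of proposition \ref{converse}. The equality follows because $I_\alpha$ is monotone in $\alpha$.

The first half of (3) follows from propositions \ref{zero} and \ref{toStream}. If $R>\sR(\tilde S_\Phi)$, choose $s$ and $J$ for which the expression in \eqref{Rformula} is less than $R$. This expression does not change when $J$ is scaled, so we may assume $J\leq C_\Phi$. For large $b$, the bound in part (2) of proposition \ref{converse} is then less than $R$. Proposition \ref{fromStream} gives $\sE(R)\leq bR$.

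The last sentence follows from proposition \ref{toStream}, since removing the link cannot help.
\end{proof}

\begin{rem}
A zero-error block code with $2^K$ messages is a rateless code with $L=K$ and $c=0$. When $S_\Phi$ is not complete, theorem \ref{main} and proposition \ref{converse} therefore identify $\sR(\tilde S_\Phi)$ with the zero-error feedback capacity of \cite{DSW16}. Thus the single-edged graph decides whether this capacity is forced to vanish, and otherwise the multigraph gives its value.
\end{rem}

We end with two examples.

\begin{rem}\label{pure}
Consider the classical-quantum channel with pure outputs $\sqrt p\,e_0\pm\sqrt{1-p}\,e_1$, where $\frac12<p<1$. By symmetry and concavity we may take $\tau$ diagonal. For $0<b<1$, H\"older's inequality gives $I_{1/(1+b)}=H_{1/(1-b)}$, where $H_a$ is the R\'enyi entropy of $(p,1-p)$. Hence
$$\sE(R)=bR\quad\text{at}\quad R=H_{1/(1-b)}.$$
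For $\alpha\leq\frac12$ we have $I_\alpha=-\log p$, and $\sE$ is infinite below this rate. The Petz information of order $1/(1+b)$ is $H_{1+b}$, which is strictly larger than $H_{1/(1-b)}$. So the classical formula becomes false if it is quantized as in block coding.
\end{rem}

\begin{rem}\label{damping}
Part (2) of theorem \ref{main} does not extend to all channels. Let $\Phi$ be the amplitude damping channel with $\cK=span\,\{E_0,e_{01}\}$, where $E_0=e_{00}+\sqrt u\,e_{11}$ and $\frac79<u<1$.

Let $J\in\tilde S_\Phi^+$ have Kraus operators $x_iE_0+y_ie_{01}$, and let $X=(ue_{00}+e_{11})/(1+u)$. The triangle inequality for the trace norm gives
$$\nu_{-1}(J;X,\tau)^{1/2}\leq\|x\|\,\|\tau^{1/2}E_0X\|_2+\|y\|\,\|\tau^{1/2}e_{01}X\|_2.$$
By the Cauchy--Schwarz inequality,
$$\nu_{-1}(J;X,\tau)\leq\frac{u\|x\|^2+\|y\|^2}{1+u}=\frac{\tr J_{e_{11}}}{1+u}\leq\frac{N_s(J)}{1+u}.$$
So $\sR(\tilde S_\Phi)\geq\frac12\log(1+u)>\log\frac43$.

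On the other hand, let $\Pi$ project onto $\cK\rho^{1/2}$, and put $p=\rho_{11}$. The operator $\rho\otimes e_{00}$ is the sum of the rank one operators of the vectors $e_{01}\rho^{1/2}$ and $e_{00}\rho^{1/2}$. The first vector lies in the range of $\Pi$ and has squared norm $p$. The second has inner product $1-p$ with $E_0\rho^{1/2}$, a vector of norm at most $1$ in that range. Hence $\tr\Pi(\rho\otimes e_{00})\geq p+(1-p)^2\geq\frac34$. As $\alpha$ decreases to $0$, the divergence $D_\alpha((C_\Phi)_\rho\|\rho\otimes e_{00})$ decreases to $-\log\tr\Pi(\rho\otimes e_{00})$. By compactness in $\rho$, we get $\lim_{\alpha\to0}I_\alpha(\Phi)\leq\log\frac43$.

Thus, for small $\alpha$, there are rates above $I_\alpha(\Phi)$ at which $\sE$ is infinite. The exact value of $\sE$ between $\sR(\tilde S_\Phi)$ and $I_{1/2}(\Phi)$ remains open for such channels.
\end{rem}

\begin{thebibliography}{BCWW01}
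\bibitem[BSS03]{BSS03} H. Barnum, M. Saks and M. Szegedy, \emph{Quantum query complexity and semi-definite programming}, Proc. 18th IEEE Conference on Computational Complexity (2003).
\bibitem[Bow04]{Bow04} G. Bowen, \emph{Quantum feedback channels}, IEEE Trans. Inform. Theory 50 (2004).
\bibitem[BCWW01]{BCWW01} H. Buhrman, R. Cleve, J. Watrous and R. de Wolf, \emph{Quantum fingerprinting}, Phys. Rev. Lett. 87 (2001).
\bibitem[CL08]{CL08} E. A. Carlen and E. H. Lieb, \emph{A Minkowski type trace inequality and strong subadditivity of quantum entropy II: convexity and concavity}, Lett. Math. Phys. 83 (2008).
\bibitem[CB26]{CB26} H.-C. Cheng and M. Berta, \emph{Superadditivity for entanglement-assisted communication}, arXiv:2607.15151.
\bibitem[CDP09]{CDP09} G. Chiribella, G. M. D'Ariano and P. Perinotti, \emph{Realization schemes for quantum instruments in finite dimensions}, J. Math. Phys. 50 (2009).
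\bibitem[CMW16]{CMW16} T. Cooney, M. Mosonyi and M. M. Wilde, \emph{Strong converse exponents for a quantum channel discrimination problem and quantum-feedback-assisted communication}, Comm. Math. Phys. 344 (2016).
\bibitem[Dal13]{Dal13} M. Dalai, \emph{Lower bounds on the probability of error for classical and classical-quantum channels}, IEEE Trans. Inform. Theory 59 (2013).
\bibitem[DGL26]{DGL26} M. Dalai, F. Girardi and L. Lami, \emph{Zero-error list decoding for classical-quantum channels}, arXiv:2601.09786.
\bibitem[DJKR06]{DJKR06} I. Devetak, M. Junge, C. King and M. B. Ruskai, \emph{Multiplicativity of completely bounded $p$-norms implies a new additivity result}, Comm. Math. Phys. 266 (2006).
\bibitem[DSW13]{DSW13} R. Duan, S. Severini and A. Winter, \emph{Zero-error communication via quantum channels, noncommutative graphs, and a quantum Lov\'asz number}, IEEE Trans. Inform. Theory 59 (2013).
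\bibitem[DSW16]{DSW16} R. Duan, S. Severini and A. Winter, \emph{On zero-error communication via quantum channels in the presence of noiseless feedback}, IEEE Trans. Inform. Theory 62 (2016).
\bibitem[DW16]{DW16} R. Duan and A. Winter, \emph{No-signalling-assisted zero-error capacity of quantum channels and an information theoretic interpretation of the Lov\'asz number}, IEEE Trans. Inform. Theory 62 (2016).
\bibitem[FL13]{FL13} R. L. Frank and E. H. Lieb, \emph{Monotonicity of a relative R\'enyi entropy}, J. Math. Phys. 54 (2013).
\bibitem[HT16]{HT16} M. Hayashi and M. Tomamichel, \emph{Correlation detection and an operational interpretation of the R\'enyi mutual information}, J. Math. Phys. 57 (2016).
\bibitem[HB26]{HB26} Sk A. Hossain and A. Bhattacharya, \emph{A multigraph approach to confusability in quantum channels}, arXiv:2604.06072.
\bibitem[LX26]{LX26} K. Li and Q. Xu, \emph{Completely bounded quasi-norms, their multiplicativity, and new additivity results of quantum channels}, arXiv:2603.16722.
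\bibitem[LY25]{LY25} K. Li and D. Yang, \emph{Reliability function of classical-quantum channels}, Phys. Rev. Lett. 134 (2025).
\bibitem[LL26]{LL26} X. Li and Y. Li, \emph{Multiplicative semidefinite programming upper bounds on quantum no-signalling-assisted zero-error capacity}, arXiv:2610.21071.
\bibitem[MH23]{MH23} M. Mosonyi and F. Hiai, \emph{Test-measured R\'enyi divergences}, IEEE Trans. Inform. Theory 69 (2023).
\bibitem[Ren25]{Ren25} J. M. Renes, \emph{Tight lower bound on the error exponent of classical-quantum channels}, IEEE Trans. Inform. Theory 71 (2025).
\bibitem[Sah08]{Sah08} A. Sahai, \emph{Why do block length and delay behave differently if feedback is present?}, IEEE Trans. Inform. Theory 54 (2008).
\bibitem[Sha56]{Sha56} C. E. Shannon, \emph{The zero error capacity of a noisy channel}, IRE Trans. Inform. Theory 2 (1956).
\bibitem[Tro12]{Tro12} J. A. Tropp, \emph{User-friendly tail bounds for sums of random matrices}, Found. Comput. Math. 12 (2012).
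\end{thebibliography}
\end{document}
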